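# Geodesically Convex Structure and Efficient Robust Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geodesic convexity makes Tyler's estimator tractable under structural constraints such as group symmetries and Kronecker products. We show that it also makes the estimator statistically optimal. To every complete totally geodesic family of $p\times p$ shape matrices, of dimension $d$, we attach an explicit number $\kappa$. The constrained estimator exists uniquely and attains the rate $d/n$ in the log-determinant divergence once $n\ge C\kappa$. As $n/\kappa\to\infty$, it attains the Cramér–Rao value and is minimax, including the constant. This holds uniformly over dimensions, structures and elliptical distributions, even when $d\gg n$. Both the sample size and the growth of the loss are optimal: almost sure existence and uniqueness require $n\ge c\kappa$, and the rate can fail for even losses that are superlinear in the log-eigenvalues.

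## I. Introduction

Covariance estimation often has to cope with heavy tails and few samples at the same time. Tyler's estimator [2] addresses the first difficulty, and prior structure addresses the second. The two can be combined because Tyler's objective is geodesically convex ($g$-convex) [3], [4]. Building on the Gaussian work [5], Soloveychik and Wiesel [1] proved that group symmetry constraints are $g$-convex, and observed a gain in accuracy in simulations. Kronecker constraints and their combinations with symmetries are also $g$-convex [4], [6].

The optimization theory is therefore independent of the particular structure. The statistical theory has proceeded one structure at a time. For group symmetry, [7] gives an existence threshold and a Frobenius error bound whose constants depend on the true matrix. For Kronecker products, [8] studies existence and uniqueness. Without structure, the optimal spectral rate was obtained up to logarithms in [9] and up to constants in [10]. For Gaussian tensors, [11] and [12] obtain near-optimal rates in geodesic distance. For general Gaussian group models, [13] characterizes existence through invariant theory. Efficiency is classical for fixed $p$ and $n\to\infty$, but structure is most useful when $n$ is small.

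The main result of this paper is that the constrained estimator extracts the full benefit of *every* complete $g$-convex structure, shortly after it begins to exist. Let $\mathbf E_1,\dots,\mathbf E_d$ be an orthonormal basis of the tangent space of the structure, and put $\kappa=\|\sum_a\mathbf E_a^2\|_2$. We prove that the existence threshold is of order $1+\kappa$, that the error is $O(d/n)$ for $n\ge C\kappa$, and that the risk of the estimator and the minimax risk both equal
$$(1+o(1))\,\frac{2(p+2)}{p}\,\frac dn\qquad\text{as }\kappa/n\to0 .$$
No logarithm or condition number enters. For circulant matrices, $n$ may grow arbitrarily slowly with $p$. For large cubic tensors, one sample suffices. The bounds of [9]–[12] use stronger losses in their particular models; we show that such losses cannot be used in general.

The proof does not use strong convexity or expansion. We run a Brownian motion on the structure from the estimator, and apply the PAC-Bayesian change of measure of Zhang [15] and Catoni [16]. The point is that $\kappa$ controls both the volume growth of the structure and the variation of the Laplacian of the likelihood. The minimax bound is a van Trees argument [17], [18]. The necessity of $n\ge c\kappa$ is related in spirit to the temperedness criterion of [19] and to the index criterion used in [14].

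The paper is organized as follows. Sections II and III give the geometric and likelihood estimates. Section IV contains the main theorems. We then treat examples and a minimization algorithm. Throughout, $C$ and $c$ denote positive absolute constants.

## II. Geodesic Convexity

Let $\mathcal P(p)$ be the manifold of positive definite matrices. Its geodesics are $t\mapsto \mathbf Q^{1/2}e^{t\mathbf E}\mathbf Q^{1/2}$, with $\mathbf E$ symmetric and speed $\|\mathbf E\|_F$. Shapes are defined up to scale, so we fix the determinant.

**Definition 1.** A *structure* is a complete, connected, totally geodesic submanifold $\mathcal M$ of $\{\mathbf Q\in\mathcal P(p):\det\mathbf Q=1\}$, of dimension $d\ge1$.

Thus $\mathcal M$ contains the whole geodesic line through any two of its points. After a congruence we may assume $\mathbf I\in\mathcal M$. The following facts are standard [20].

- $\mathcal M=\exp\mathfrak p$, where $\mathfrak p$ is a space of traceless symmetric matrices with $[[\mathfrak p,\mathfrak p],\mathfrak p]\subset\mathfrak p$.
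- The maps $\mathbf R\mapsto\mathbf R^{-1}$ and $\mathbf R\mapsto\mathbf Q^{1/2}\mathbf R\mathbf Q^{1/2}$, for $\mathbf Q\in\mathcal M$, are isometries of $\mathcal M$.
- $\mathcal M$ is a simply connected symmetric space, with sectional curvature $-\frac14\|[\mathbf X,\mathbf Y]\|_F^2$ on orthonormal $\mathbf X,\mathbf Y\in\mathfrak p$.
- The volume element at $e^{\mathbf Z}$ is $J(\mathbf Z)\,d\mathbf Z$, where $J(\mathbf Z)=\det_{\mathfrak p}\frac{\sinh(\mathrm{ad}_{\mathbf Z}/2)}{\mathrm{ad}_{\mathbf Z}/2}$.

We write $\Pi$ for the orthogonal projection onto $\mathfrak p$, and $\nabla,\Delta$ for the gradient and Laplacian of $\mathcal M$.

**Definition 2.** For an orthonormal basis $\mathbf E_1,\dots,\mathbf E_d$ of $\mathfrak p$, let
$$\mathbf\Omega=\sum_a\mathbf E_a^2,\qquad \kappa=\|\mathbf\Omega\|_2 .$$

The matrix $\mathbf\Omega$ does not depend on the basis. Moving another point of $\mathcal M$ to $\mathbf I$ conjugates $\mathfrak p$ by an orthogonal matrix, so $\kappa$ depends only on $\mathcal M$. We have $d=\operatorname{tr}\mathbf\Omega\le p\kappa$, and
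$$-\mathrm{Ric}(\mathbf Y,\mathbf Y)=\tfrac14\sum_a\|[\mathbf E_a,\mathbf Y]\|_F^2\le\operatorname{tr}\mathbf\Omega\mathbf Y^2\le\kappa\|\mathbf Y\|_F^2.\tag{1}$$

For $\mathbf R\in\mathcal P(p)$ and $\mathbf Q\in\mathcal M$, let $\mathbf Z=\log(\mathbf Q^{-1/2}\mathbf R\mathbf Q^{-1/2})$ have eigenvalues $z_j$. Our loss is the log-determinant divergence, or S-divergence [21], scaled to agree with the squared geodesic distance $\|\mathbf Z\|_F^2$ to second order:
$$\mathcal D(\mathbf R,\mathbf Q)=8\log\frac{\det\frac12(\mathbf R+\mathbf Q)}{\sqrt{\det\mathbf R\det\mathbf Q}}=8\sum_j\log\cosh\frac{z_j}2 .$$
In the proofs we use $\psi(z)=e^{-|z|}-1+|z|$ and $\psi_\tau(z)=\tau^2\psi(z/\tau)$, for $0<\tau\le1$. Set
$$h_\tau(\mathbf R,\mathbf Q)=\operatorname{tr}\psi_\tau(\mathbf Z),\qquad h=h_1,\qquad m(\mathbf R,\mathbf Q)=\operatorname{tr}\mathbf\Omega|\mathbf Z| .$$
We omit the argument $\mathbf R$ when $\mathbf R=\mathbf I$. Since $\psi_\tau''=e^{-|z|/\tau}$, elementary calculus gives
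$$\tau\psi\le\psi_\tau\le\min(z^2/2,\tau|z|),\qquad \psi_\tau'^2\le2\psi_\tau,\qquad \psi\ge\frac{z^2}{2+|z|},\qquad |z|\le\psi+\sqrt{2\psi},\tag{2}$$
$$0\le\mathcal D-2h\le C(h-h_{1/2}).\tag{3}$$
For the first inequality in (3), compare second derivatives. For the second, note that $\psi-\psi_{1/2}$ is comparable to $\min(|z|^3,|z|)$.

**Lemma 1.** *The function $h_\tau(\mathbf R,\cdot)$ is $C^2$ on $\mathcal M$, with gradient $-\Pi\psi_\tau'(\log\mathbf R)$ at $\mathbf I$. For $0<\varepsilon\le1$,*
$$|\nabla h_\tau|^2\le2h_\tau,\qquad \Delta h_\tau\ge0,\qquad|\Delta h_\tau-d|\le\frac{2m}\tau,\qquad m\le\varepsilon d+\frac{2\kappa h}\varepsilon .$$

*Proof.* The trace of a $C^2$ function of a symmetric matrix is $C^2$ [22]. By isometry we may take $\mathbf Q=\mathbf I$. In an eigenbasis of $\mathbf Z$, put $w_{jk}=\sum_a(\mathbf E_a)_{jk}^2$. The row sums of $w$ are $\Omega_{jj}\le\kappa$, and
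$$\sum_{j,k}w_{jk}=d,\qquad\sum_{j,k}w_{jk}(|z_j|+|z_k|)=2m.\tag{4}$$
If the $z_j$ are distinct, the log-eigenvalues of $e^{-t\mathbf E/2}e^{\mathbf Z}e^{-t\mathbf E/2}$ are
$$z_j-tE_{jj}+\frac{t^2}2\sum_{k\ne j}E_{jk}^2\coth y_{jk}+O(t^3),\qquad y_{jk}=\frac{z_j-z_k}2 .$$
This gives the gradient and, by continuity for every $\mathbf Z$,
$$\Delta h_\tau=\sum_{j,k}w_{jk}\,q_{jk}\,y_{jk}\coth y_{jk},\qquad q_{jk}=\frac{\psi_\tau'(z_j)-\psi_\tau'(z_k)}{z_j-z_k}.$$
Here $e^{-(|z_j|+|z_k|)/\tau}\le q_{jk}\le1$ and $1\le y\coth y\le1+|y|$, so (4) gives the bounds on $\Delta h_\tau$. The gradient bound follows from (2). Finally, (2) and the Cauchy–Schwarz inequality give $m\le\kappa h+\sqrt{2\kappa dh}$, which implies the last claim. ∎

Let $\mathbf B_t$ be Brownian motion on $\mathcal M$ with generator $\Delta/2$, and let $\mathbb E_B$ denote expectation over it. We use Dynkin's formula $\frac d{dt}\mathbb E_Bf(\mathbf B_t)=\frac12\mathbb E_B\Delta f(\mathbf B_t)$. It applies because the curvature is bounded, and our functions and their first two derivatives grow at most polynomially in the distance.

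**Lemma 2.** *For $\beta>0$, the measure $d\pi_\beta=(\beta/2\pi)^{d/2}e^{-\beta h-3m}\,d\mathrm{vol}$ has mass at most one. For every starting point, every $t>0$ and every continuous $\Phi$ of polynomial growth,*
$$\mathbb E_B\Phi(\mathbf B_t)\le\log\int e^\Phi d\pi_\beta+\mathbb E_B(\beta h+3m)(\mathbf B_t)-\frac d2\log(e\beta t).\tag{5}$$

*Proof.* By (4), $\log J=\sum w_{jk}\log(\sinh y_{jk}/y_{jk})\le m$.

The map $\mathbf Z\mapsto\Pi\psi'(\mathbf Z)$ is the Euclidean gradient of the strictly convex function $\operatorname{tr}\psi(\mathbf Z)$ on $\mathfrak p$, so it is injective. Choose the $\mathbf E_a$ to be eigenvectors of its derivative. The eigenvalues are then $\sum_{j,k}q_{jk}(\mathbf E_a)_{jk}^2$. By Jensen's inequality, the log-Jacobian is at least $\sum w_{jk}\log q_{jk}\ge-2m$. Since $\|\Pi\psi'(\mathbf Z)\|_F^2\le2h$, a change of variables gives
$$\int_{\mathfrak p}e^{-\beta h-2m}d\mathbf Z\le\int_{\mathfrak p}e^{-\beta\|\mathbf Y\|_F^2/2}d\mathbf Y=(2\pi/\beta)^{d/2}.$$
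This proves the first claim.

On a complete simply connected manifold of nonpositive curvature, the heat kernel satisfies $k_t\le(2\pi t)^{-d/2}e^{-r^2/2t}$, where $r$ is the distance from the starting point [23]. Also $\Delta r^2\ge2d$, so $\mathbb E_Br^2\ge dt$. Hence $\mathbb E_B\log k_t(\mathbf B_t)\le-\frac d2\log(2\pi et)$. Now (5) follows from Jensen's inequality in the form $\mathbb E_B\Phi\le\log\int e^\Phi d\pi_\beta+\mathbb E_B\log(k_t\,d\mathrm{vol}/d\pi_\beta)$. ∎

## III. Tyler's Likelihood

The observations are $\mathbf x_i=r_i\mathbf Q_0^{1/2}\mathbf u_i$, $i=1,\dots,n$. Here $\mathbf Q_0\in\mathcal M$, the $\mathbf u_i$ are independent and uniform on the unit sphere, and the $r_i>0$ are arbitrary and may depend on the $\mathbf u_i$. This includes all centered elliptical distributions with no atom at zero. The constrained Tyler estimator is
$$\widehat{\mathbf Q}=\arg\min_{\mathbf Q\in\mathcal M}L(\mathbf Q),\qquad L(\mathbf Q)=\frac p2\sum_{i=1}^n\log\mathbf x_i^T\mathbf Q^{-1}\mathbf x_i .$$
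It ignores the $r_i$ and is equivariant under congruences, so its risk does not depend on $\mathbf Q_0$. Unless stated otherwise we take $\mathbf Q_0=\mathbf I$ and $\mathbf x_i=\mathbf u_i$. Then $L(\mathbf I)=0$, and $e^{-L(\mathbf Q)}$ is the density of the sample directions under the shape $\mathbf Q$. Put
$$W=L(\mathbf Q_0)-\min L,\qquad F=L-\min L,\qquad N=\frac{np}{2(p+2)}\in\Big[\frac n4,\frac n2\Big].$$

Let $\mathbf v_i$ be the unit vector along $\mathbf Q^{-1/2}\mathbf u_i$. The second derivative of $L$ along $\mathbf Q^{1/2}e^{t\mathbf E}\mathbf Q^{1/2}$ at $t=0$ is
$$\frac p2\sum_i|(\mathbf I-\mathbf v_i\mathbf v_i^T)\mathbf E\mathbf v_i|^2.\tag{6}$$
Write $\Delta_0=\Delta L(\mathbf I)$ and $\mathbf A=\frac{p+2}n\sum_i\Pi(\mathbf u_i\mathbf u_i^T)$, so that $\nabla L(\mathbf I)=-N\mathbf A$. The identity
$$\mathbb E(\mathbf u^T\mathbf E\mathbf u)^2=\frac{2\operatorname{tr}\mathbf E^2+(\operatorname{tr}\mathbf E)^2}{p(p+2)}$$
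shows that the Fisher information is $N$ times the metric, and that
$$\mathbb E|\nabla L(\mathbf I)|^2=\mathbb E\Delta_0=Nd.$$
The Cramér–Rao value is therefore $d/N$.

**Lemma 3.** *For $0<s\le\frac12$, let $R_s(\mathbf Q)=-\log\mathbb Ee^{-sL(\mathbf Q)}$. Then*
$$R_s\ge Ns(1-s)h-\frac{nh^2}{8p},\qquad R_{1/2}\ge\frac{nh}{128}.$$

*Proof.* It suffices to treat $n=1$. Let $z_j$ be the eigenvalues of $\mathbf Z=-\log\mathbf Q$. Apply $\Gamma(a)y^{-a}=\int_0^\infty t^{a-1}e^{-ty}dt$ with $a=sp/2$ and $y=\mathbf g^Te^{\mathbf Z}\mathbf g/2$, where $\mathbf g$ is standard Gaussian. The length and direction of $\mathbf g$ are independent, so
$$e^{-R_s}\propto\int_0^\infty t^{sp/2-1}\prod_j(1+te^{z_j})^{-1/2}dt,\tag{7}$$
with a factor independent of $\mathbf Z$. Substituting $t=b/(1-b)$ and using $\sum z_j=0$ gives
$$e^{-R_s}=\mathbb E\exp\Big(-\frac12\sum_j\Lambda_b(z_j)\Big),\qquad\Lambda_b(z)=\log(1-b+be^z)-bz,$$
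where $b\sim\mathrm{Beta}(sp/2,(1-s)p/2)$.

Since $\Lambda_b''\ge b(1-b)e^{-|z|}$, we have $\Lambda_b\ge b(1-b)\psi$. Thus $e^{-R_s}\le\mathbb Ee^{-Yh}$, where $Y=b(1-b)/2$ has mean $Ns(1-s)$. The variable $b$ is sub-Gaussian with variance proxy $1/(2p+4)$ [24], and $Y$ is a $\frac12$-Lipschitz function of $b$. With an independent copy $b'$,
$$\mathbb Ee^{-h(Y-\mathbb EY)}\le\mathbb E\cosh\big(h(b-b')/2\big)\le e^{h^2/8p}.$$
This proves the first bound. In particular, $R_{1/2}\ge h/32$ when $h\le p/4$.

In the variables $(\log t,z_1,\dots,z_p)$, the integrand in (7) is log-concave. By Prékopa's theorem, $\theta\mapsto R_{1/2}(\mathbf Q^\theta)$ is convex. If $h(\mathbf Q)>p/4$, choose $\theta\in(0,1)$ with $h(\mathbf Q^\theta)=p/4$. Convexity gives $R_{1/2}(\mathbf Q)\ge p/(128\theta)$, while (2) gives
$$\theta h(\mathbf Q)\le\sum_j|\theta z_j|\le p/4+p/\sqrt2\le p.$$
The second bound follows. ∎

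The next estimate is deterministic. It says that the Laplacian of $L$ cannot increase much between points of high likelihood.

**Lemma 4.** *If $L$ attains its minimum, then*
$$\sqrt{\Delta L(\mathbf Q)}\le\sqrt{\Delta_0}+2\sqrt{\kappa(F(\mathbf Q)+W)}.$$
*Consequently, for $\mathbf B_0=\mathbf Q$ and $0<\varepsilon\le1$,*
$$\mathbb E_BF(\mathbf B_t)+W\le e^{4\kappa t/\varepsilon}\Big(F(\mathbf Q)+W+\frac{1+\varepsilon}2t\Delta_0\Big).\tag{8}$$

*Proof.* For unit vectors, $\|\mathbf v\mathbf v^T-\mathbf u\mathbf u^T\|_2\le|\mathbf v-\mathbf u|$. Therefore
$$|(\mathbf I-\mathbf v\mathbf v^T)\mathbf E\mathbf v-(\mathbf I-\mathbf u\mathbf u^T)\mathbf E\mathbf u|\le|\mathbf E(\mathbf v-\mathbf u)|+|\mathbf v-\mathbf u|\,|\mathbf E\mathbf u|.\tag{9}$$
Summing (6) over the $\mathbf E_a$ and using Minkowski's inequality,
$$\sqrt{\Delta L(\mathbf Q)}\le\sqrt{\Delta_0}+2\Big(\kappa\,\frac p2\sum_i|\mathbf v_i-\mathbf u_i|^2\Big)^{1/2}.$$
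Now
$$|\mathbf v_i-\mathbf u_i|^2\le-2\log\mathbf u_i^T\mathbf v_i=\log\mathbf u_i^T\mathbf Q^{-1}\mathbf u_i-2\log\mathbf u_i^T\mathbf Q^{-1/2}\mathbf u_i.$$
Because $\mathbf Q^{1/2}\in\mathcal M$, it follows that
$$\frac p2\sum_i|\mathbf v_i-\mathbf u_i|^2\le L(\mathbf Q)-2L(\mathbf Q^{1/2})\le F(\mathbf Q)+W .$$
This proves the first claim. It implies $\Delta L\le(1+\varepsilon)\Delta_0+8\kappa(F+W)/\varepsilon$. Dynkin's formula and Gronwall's inequality give (8). ∎

## IV. Optimality of the Constrained Estimator

### A. Existence and rate

**Theorem 1.** *For every structure and every $n\ge C\kappa$, the estimator $\widehat{\mathbf Q}$ exists and is unique almost surely. Let $0<\delta<1$ and $d_\delta=d+\log(1/\delta)$. With probability at least $1-\delta$, we have $W\le Cd_\delta$ and*
$$\mathcal D(\mathbf Q,\mathbf Q_0)\le C\,\frac{d_\delta+F(\mathbf Q)}n\qquad\text{for all }\mathbf Q\in\mathcal M.$$
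*In particular, $\mathcal D(\widehat{\mathbf Q},\mathbf Q_0)\le Cd_\delta/n$.*

*Proof.* Let $\beta=n/256$ and assume $\beta\ge12\kappa$. Lemma 1 with $\varepsilon=1$ gives $3m\le3d+\beta h/2$. Put $\Phi=-L/2+2\beta h$ and $\Xi=\int e^\Phi d\pi_\beta$. By Lemmas 2 and 3, $\mathbb E\Xi\le1$. In particular, $\int e^{-L/2}d\mathrm{vol}<\infty$ almost surely.

Suppose a sublevel set of $L$ were unbounded. Being closed and $g$-convex, it would contain a geodesic ray. As $L$ is Lipschitz, it would be bounded above on infinitely many disjoint unit balls along this ray, contradicting integrability. Hence $L$ is coercive and has a minimizer. If there were two, $L$ would be constant on the segment joining them. By analyticity it would be constant on the whole line, contradicting coercivity.

Apply (5) with $\mathbf B_0=\mathbf Q$ and $t=1/\beta$. Since $L=F-W$ and $\mathbb E_Bh(\mathbf B_t)\ge h(\mathbf Q)$,
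$$\tfrac12\big(W-\mathbb E_BF(\mathbf B_t)\big)+\tfrac\beta2h(\mathbf Q)\le\log\Xi+3d .$$
In (8) take $\varepsilon=1$, so that $e^{4\kappa t}\le3/2$. We obtain, simultaneously for all $\mathbf Q$,
$$W+2\beta h(\mathbf Q)\le4\log\Xi+12d+3F(\mathbf Q)+3\Delta_0/\beta .$$

Finally, $\Delta_0\le\frac p2\sum_i\mathbf u_i^T\mathbf\Omega\mathbf u_i$, and $p\,\mathbf u^T\mathbf\Omega\mathbf u$ is the conditional mean of $\mathbf g^T\mathbf\Omega\mathbf g$ given the direction $\mathbf u$ of $\mathbf g$. Jensen's inequality gives
$$\mathbb Ee^{\Delta_0/\beta}\le\det(\mathbf I-\mathbf\Omega/\beta)^{-n/2}\le e^{256d}.$$
Apply Markov's inequality to $\Xi$ and to $e^{\Delta_0/\beta}$, and use $\mathcal D\le Ch$. ∎

### B. Efficiency

In this subsection, $o(\cdot)$ refers to $\kappa/n\to0$, uniformly in $p$, $\mathcal M$ and $n$. The auxiliary parameters $\tau,\theta,s,\eta$ are held fixed in this limit.

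**Proposition 1.** *Suppose only the sample directions are observed. Every estimator $\widetilde{\mathbf Q}$ with values in $\mathcal P(p)$ satisfies*
$$\sup_{\mathbf Q_0\in\mathcal M}\mathbb E\,h_\tau(\widetilde{\mathbf Q},\mathbf Q_0)\ge(1-o(1))\frac d{2N}.$$

*Proof.* On a complete noncompact $d$-manifold with $\mathrm{Ric}\ge-\kappa$, the bottom of the spectrum of $-\Delta$ is at most $(d-1)\kappa/4$ [25]. By (1), there is thus a prior density $\nu=\varphi^2$, with $\varphi$ smooth and compactly supported, such that $\int|\nabla\log\nu|^2\nu\le\kappa d$.

Let $\overline{\mathbb E}$ average over the prior and the data, and let $H=h_\tau(\widetilde{\mathbf Q},\cdot)$. Integration by parts against $\nu e^{-L}$ gives
$$\overline{\mathbb E}\Delta H=\overline{\mathbb E}\langle\nabla H,\nabla L-\nabla\log\nu\rangle.\tag{10}$$
The score has conditional mean zero. By Lemma 1, the right side is at most $\sqrt{2\overline{\mathbb E}H\cdot(N+\kappa)d}$.

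We may assume $\overline{\mathbb E}H\le d/N$, and then $\overline{\mathbb E}h\le d/(\tau N)$. Lemma 1 with $\varepsilon=\sqrt{\kappa/n}$ shows that the left side of (10) is $d+o(d)$. The claim follows. ∎

**Theorem 2.** *As $\kappa/n\to0$, uniformly over all dimensions, structures and true shapes:*

1. *(Efficiency.)* $\displaystyle\mathbb E\,\mathcal D(\widehat{\mathbf Q},\mathbf Q_0)=(1+o(1))\frac{2(p+2)}p\frac dn$.
2. *(Minimaxity.) Every estimator has worst-case risk at least $(1-o(1))\frac{2(p+2)}p\frac dn$ in the model of Section III.*
3. *(Wilks identity.)* $\mathbb E\,2W=(1+o(1))d$.
4. *(Linearization.) In coordinates where $\mathbf Q_0=\mathbf I$, we have $\mathbb E\operatorname{tr}\psi(\log\widehat{\mathbf Q}-\mathbf A)=o(d/n)$.*

*Proof.* The model allows $|\mathbf x_i|=1$, so part 2 follows from Proposition 1 and $\mathcal D\ge2h$. Since $\widehat{\mathbf Q}$ has constant risk, the proposition also gives
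$$N\,\mathbb Eh_\tau(\widehat{\mathbf Q})\ge d/2-o(d).\tag{11}$$

Start $\mathbf B_t$ at $\widehat{\mathbf Q}$, and let $t$ be at most a fixed multiple of $1/N$. Expectations now include both the data and the motion. Theorem 1 gives $\mathbb EW\le Cd$ and $\mathbb Eh(\widehat{\mathbf Q})^2\le C(d/N)^2$. Lemma 1 gives $\Delta h\le3d+4\kappa h$ and $\Delta(h^2)\le10dh+8\kappa h^2$. By Gronwall's inequality, $\mathbb Eh(\mathbf B_t)=O(d/N)$ and $\mathbb Eh(\mathbf B_t)^2=O(d^2/N^2)$.

Now use Lemma 1 and (8) with $\varepsilon=\sqrt{\kappa/n}$, together with $d\le p\kappa$. This yields
$$\begin{aligned}&\mathbb Em(\mathbf B_t)=o(d),&&N\mathbb Eh(\mathbf B_t)=N\mathbb Eh(\widehat{\mathbf Q})+Ntd/2+o(d),\\&\tfrac np\mathbb Eh(\mathbf B_t)^2=o(d),\qquad&&\mathbb EF(\mathbf B_t)\le Ntd/2+o(d).\end{aligned}\tag{12}$$

*Step 1: a joint upper bound.* Fix $\eta,s\in(0,\frac14)$ and put $b=1-\eta-s$. Apply (5) with
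$$\Phi=-sL+R_s,\qquad\beta=Nsb,\qquad t=\frac1{Ns(s+b)} .$$
Since $\mathbb Ee^{\Phi(\mathbf Q)}=1$ for each fixed $\mathbf Q$, we have $\mathbb E\log\int e^\Phi d\pi_\beta\le0$. Lemma 3 and (12) give
$$s\,\mathbb EW+s\eta N\,\mathbb Eh(\widehat{\mathbf Q})\le\frac d2\big[Nst(1-\eta)-1-\log\beta t\big]+o(d)=\frac d2\log\Big(1+\frac sb\Big)+o(d).$$
Divide by $s$ and use $\log(1+x)\le x$. As $s$ can be arbitrarily small,
$$\mathbb EW+\eta N\,\mathbb Eh(\widehat{\mathbf Q})\le\frac d{2(1-\eta)}+o(d).\tag{13}$$

*Step 2: a lower bound on $W$.* We show that $\mathbb EW\ge d/2-o(d)$. Fix a small $\theta>0$, and let $T(z)$ be $z$ clipped to $[-\theta,\theta]$. For $\mathbf Q=e^{\mathbf Z}$, put $\mathbf T=T(\mathbf Z)$ and
$$V(\mathbf Q)=\frac p2\sum_i|(\mathbf I-\mathbf u_i\mathbf u_i^T)\mathbf T\mathbf u_i|^2.$$
We claim that
$$F(\mathbf Q)+\theta W\ge(1-\theta)L(\mathbf Q)-L(\mathbf Q^{1-\theta})\ge\tfrac12\theta(1-\theta)e^{-2\theta}V(\mathbf Q).\tag{14}$$
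The first inequality follows from $L(\mathbf Q^{1-\theta})\ge-W$.

For the second, let $\xi$ have the spectral distribution of $-\mathbf Z$ at $\mathbf u_i$, and denote averages over $\xi$ by $\langle\cdot\rangle$. Sample $i$ contributes $\frac p2\gamma(\xi)$ to the middle term, where
$$\gamma(\xi)=(1-\theta)\log\langle e^\xi\rangle-\log\langle e^{(1-\theta)\xi}\rangle .$$
Put $\xi_r=T(\xi)+r(\xi-T(\xi))$ for $0\le r\le1$. Then $\frac d{dr}\gamma(\xi_r)$ is $1-\theta$ times the difference between the means of $\xi-T(\xi)$ under the tilts $e^{\xi_r}$ and $e^{(1-\theta)\xi_r}$. Both $\xi-T(\xi)$ and $e^{\theta\xi_r}$ are nondecreasing in $\xi$, so this difference is nonnegative. Hence $\gamma(\xi)\ge\gamma(T(\xi))$.

For $0\le r\le1$, the normalized tilt $e^{rT(\xi)}$ has density at least $e^{-2\theta}$. The second derivative of $r\mapsto\log\langle e^{rT(\xi)}\rangle$ is therefore at least $e^{-2\theta}\operatorname{Var}T(\xi)$. This gives $\gamma(T(\xi))\ge\frac12\theta(1-\theta)e^{-2\theta}\operatorname{Var}T(\xi)$ and proves (14).

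For fixed $\mathbf Q$, let $v(\mathbf Q)=\mathbb EV(\mathbf Q)=N\big(\|\mathbf T\|_F^2-(\operatorname{tr}\mathbf T)^2/p\big)$. By (2), $\sum_{|z_j|>\theta}|z_j|\le3h/\theta$. Since $\operatorname{tr}\mathbf Z=0$, the same quantity bounds $|\operatorname{tr}\mathbf T|$. Using (2) with $\tau=\theta^2$, we get
$$v\ge N\Big(2h_{\theta^2}-6\theta h-\frac{9h^2}{\theta^2p}\Big).$$
Take $t=\theta^2/N$. Since $\Delta h_{\theta^2}\ge0$, (11) and (12) imply
$$\mathbb Ev(\mathbf B_t)\ge(1-C\theta-o(1))d.$$

It remains to compare $V$ with $v$ at the data-dependent point $\mathbf B_t$. By (9), for fixed $\mathbf Q$ the function $\sqrt{V(\mathbf Q)}$ is $\theta\sqrt{2p}$-Lipschitz in $(\mathbf u_1,\dots,\mathbf u_n)$. On a product of unit spheres in $\mathbb R^p$, a $1$-Lipschitz function is sub-Gaussian with variance proxy $C/p$, by the tensorized logarithmic Sobolev inequality [26]. Its mean and root mean square differ by at most its standard deviation. Therefore $\Phi=c\,\theta^{-2}(\sqrt V-\sqrt v)^2$ satisfies $\mathbb Ee^{\Phi(\mathbf Q)}\le2$. Applying (5) with $\beta=N$ gives
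$$\mathbb E\big(\sqrt V-\sqrt v\big)^2(\mathbf B_t)\le C\theta^2\log(1/\theta)\,d+o(d)\le C\theta d+o(d).$$
By Minkowski's inequality, $\mathbb EV(\mathbf B_t)\ge(1-C\sqrt\theta-o(1))d$.

Insert $\mathbf B_t$ in (14) and use $\mathbb EF(\mathbf B_t)\le\theta^2d/2+o(d)$. We find $\mathbb EW\ge(1-C\sqrt\theta-o(1))d/2$. Since $\theta$ is arbitrary, Step 2 is complete.

*Step 3: conclusion.* Combine Step 2 with (13), and let $\eta$ be arbitrarily small. We obtain $\mathbb EW=d/2+o(d)$, which is part 3, and $N\mathbb Eh(\widehat{\mathbf Q})\le d/2+o(d)$. Comparison with (11) for $\tau=1$ and $\tau=\frac12$ gives
$$N\mathbb Eh(\widehat{\mathbf Q})=d/2+o(d),\qquad N\mathbb E(h-h_{1/2})(\widehat{\mathbf Q})=o(d).\tag{15}$$
Part 1 now follows from (3).

For part 4, let $\widehat{\mathbf Z}=\log\widehat{\mathbf Q}$, and use (10) with $\widetilde{\mathbf Q}=\widehat{\mathbf Q}$ and $\tau=1$. The prior term is $O(d\sqrt{\kappa/N})$. By equivariance, $N\mathbb E\langle\psi'(\widehat{\mathbf Z}),\mathbf A\rangle=d+o(d)$. Also $\mathbb E\|\mathbf A\|_F^2=d/N$ and $\|\psi'(\widehat{\mathbf Z})\|_F^2\le2h(\widehat{\mathbf Q})$. Hence
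$$\mathbb E\|\psi'(\widehat{\mathbf Z})-\mathbf A\|_F^2=o(d/N).$$
Convexity and $\psi(2z)\le4\psi(z)$ give $\operatorname{tr}\psi(\mathbf X+\mathbf Y)\le2\operatorname{tr}\psi(\mathbf X)+\|\mathbf Y\|_F^2$. Take $\mathbf X=\widehat{\mathbf Z}-\psi'(\widehat{\mathbf Z})$ and $\mathbf Y=\psi'(\widehat{\mathbf Z})-\mathbf A$. Since $\psi(z-\psi'(z))=\psi(\psi(z))\le C(\psi-\psi_{1/2})(z)$, part 4 follows from (15). ∎

If the data are known to be Gaussian with covariance in $\mathcal M$, the proof of Proposition 1 applies with $N=n/2$. Thus robustness asymptotically costs at most a factor $1+2/p$, for every structure.

### C. The sample size is necessary

**Theorem 3.** *For every structure, if $\widehat{\mathbf Q}$ exists and is unique almost surely with $n\ge1$ samples, then $n\ge c\kappa$.*

Let $n_0$ be the smallest such $n$. Theorems 1 and 3 give $n_0\asymp1+\kappa$. The estimator therefore has error $O(d/n)$ for $n\ge Cn_0$, and is efficient whenever $n/n_0\to\infty$.

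*Proof. Step 1: $-\mathrm{Ric}\le\pi n$.* The space $\mathcal M$ is a product of a flat factor and irreducible symmetric spaces of noncompact type. Each factor through $\mathbf I$ is a structure. A $g$-convex function with a unique minimizer is coercive, so the estimator constrained to a factor also exists uniquely, as in Theorem 1. In this step we may thus assume that $\mathcal M$ is irreducible, with $\mathrm{Ric}=-\varrho$ times the metric.

Let $\chi$ be the indicator of $\mathrm{dist}(\widehat{\mathbf Q},\mathbf I)\le1$, and let $\omega$ be the volume of a unit ball. For $f=1$ or $f=|\nabla L|^2$, a change of measure and equivariance give
$$\mathbb E\Big[\chi\int fe^{-L}d\mathrm{vol}\Big]=\mathbb E\Big[f(\mathbf I)\int\mathbf 1\{\mathrm{dist}(\widehat{\mathbf Q},\mathbf Q^{-1})\le1\}\,d\mathrm{vol}(\mathbf Q)\Big]=\omega\,\mathbb Ef(\mathbf I).$$
Let $\lambda_0$ be the bottom of the spectrum of $-\Delta$. Testing with $e^{-L/2}$ on the event $\chi=1$ yields $4\lambda_0\le Nd$.

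Let $r$ be the rank of $\mathcal M$. Let $\alpha$ run over the positive restricted roots, with multiplicities $m_\alpha$, normalized so that the curvatures are $-\alpha(H)^2$. The standard formulas [20] are
$$4\lambda_0=\Big|\sum m_\alpha\alpha\Big|^2,\qquad r\varrho=\sum m_\alpha|\alpha|^2,\qquad\sum m_\alpha=d-r\ge d/2 .$$
By Weyl invariance, $\sum m_\alpha|\alpha(H)|\le2\sqrt{\lambda_0}\,|H|$ for every $H$ in the maximal flat. Averaging over Gaussian $H$ gives $\frac2\pi(\sum m_\alpha|\alpha|)^2\le4\lambda_0r$.

Root lengths in an irreducible system differ by a factor of at most two. Hence $(\sum m_\alpha|\alpha|)^2\ge\frac12(d-r)r\varrho$. It follows that $4\lambda_0\ge d\varrho/2\pi$, and so $\varrho\le2\pi N\le\pi n$.

*Step 2: from curvature to $\kappa$.* Return to the full structure, and consider the compact Lie algebra $\mathfrak u=[\mathfrak p,\mathfrak p]+\mathrm i\mathfrak p$ of skew-Hermitian matrices. For a Frobenius orthonormal basis $\mathbf X_b$, its Casimir operator $\mathbf\Gamma=\sum\mathbf X_b^*\mathbf X_b$ dominates $\mathbf\Omega$.

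Split $\mathfrak u$ orthogonally into its center and simple ideals $\mathfrak u_l$, and write $\mathbf\Gamma=\mathbf\Gamma_0+\sum\mathbf\Gamma_l$ accordingly. The center is simultaneously diagonalizable, so $\mathbf\Gamma_0\preceq\mathbf I$. Also $\mathbf\Gamma_l\succeq0$ and $\operatorname{tr}\mathbf\Gamma_l=\dim\mathfrak u_l$.

An irreducible summand of $\mathbb C^p$ is a tensor product of irreducible representations of the ideals. Let the nontrivial factors have dimensions $q_1\ge\dots\ge q_k\ge2$. On this summand the other ideals act by zero, and $\mathbf\Gamma_l$, for $1\le l\le k$, is a scalar
$$\gamma_l\le\frac{\dim\mathfrak u_l}{q_1\cdots q_k},\qquad\text{where }\dim\mathfrak u_l\le q_l^2 .$$
If $k\ge2$, this gives $\sum_{l\ge2}\gamma_l\le(k-1)2^{2-k}\le1$.

It remains to bound $\gamma_1$. We use a standard consequence of Weyl's dimension formula: a nontrivial irreducible representation of a simple Lie algebra $\mathfrak s$ has dimension at least $c\dim\mathfrak s$, unless it is the natural representation of a classical algebra or its dual. In the first case, $\gamma_1\le C$. In the second, $\gamma_1$ is at most the Casimir eigenvalue $\gamma_{\rm ad}$ of the adjoint representation of $\mathfrak u_1$. Indeed, the ratios are $\frac{q^2-1}{2q^2}$, $\frac{q-1}{2(q-2)}$ and $\frac{q+1}{2(q+2)}$ for $\mathfrak{sl}_q$, $\mathfrak{so}_q$ and $\mathfrak{sp}_q$.

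The $\gamma_{\rm ad}$-eigenspace of the adjoint Casimir operator of $\mathfrak u$ is a nonzero ideal, stable under complex conjugation. It contains some $\mathrm i\mathbf Y\ne0$ with $\mathbf Y\in\mathfrak p$. Otherwise it would lie in $[\mathfrak p,\mathfrak p]$ and commute with $\mathfrak p$, and hence be orthogonal to itself. The maps $\mathrm{ad}_{\mathbf Y}:\mathfrak p\to[\mathfrak p,\mathfrak p]$ and $\mathrm{ad}_{\mathbf Y}:[\mathfrak p,\mathfrak p]\to\mathfrak p$ are adjoint, so (1) and Step 1 give
$$\gamma_{\rm ad}\|\mathbf Y\|_F^2=\sum_b\|[\mathbf X_b,\mathbf Y]\|_F^2=-8\,\mathrm{Ric}(\mathbf Y,\mathbf Y)\le8\pi n\|\mathbf Y\|_F^2 .$$
Altogether, $\kappa\le2+\max(C,8\pi n)$, which proves the theorem. ∎

### D. The growth of the loss is optimal

By (15), part 1 of Theorem 2 holds for every loss $\sum g(z_j)$ with $g(z)=z^2+O(|z|^3)$ near zero and $g(z)=O(|z|)$ globally. The next example excludes every nonnegative even $g$ with $g(z)/|z|\to\infty$, and in particular the squared geodesic distance. It channels many small biases, of the Neyman–Scott type, into a single eigenvalue.

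**Proposition 2.** *For each fixed $n\ge C$, there are structures with $\kappa\le1$ and $d\to\infty$ such that $\|\log\widehat{\mathbf Q}\|_2\ge d/(25n^2)$ with probability tending to one.*

*Proof.* Let $p=2d+1$ and $a=1/(6n)$. Let $\mathfrak p$ consist of the traceless matrices $\operatorname{diag}(z_0,z_1,\dots,z_d,z_*,\dots,z_*)$ with
$$z_0-z_*=-a\sum_{j=1}^d(z_j-z_*).$$
These matrices are diagonal, so $\kappa\le1$. Take the $\mathbf x_i$ standard Gaussian.

At $\widehat{\mathbf Q}=e^{\mathbf Z}$, put $f_j=\frac pn\sum_iv_{ij}^2$, and let $f_*$ be its average over the last $d$ coordinates. Stationarity and $\sum f_j=p$ give, for some $\lambda$,
$$f_0=1+\lambda,\qquad f_j=1+a\lambda\quad(1\le j\le d),\qquad f_*=1-(a+1/d)\lambda .$$
Since $f_0\ge0$, we have $\lambda\ge-1$. Thus $\log(f_*/f_j)\le3a$ for large $d$.

On the other hand, $f_j$ is proportional to $e^{-z_j}w_j$, where $w_j=\sum_i\mu_ix_{ij}^2$ for a random probability vector $\mu$. Let $w_*$ be the average of $w_j$ over the last $d$ coordinates. Then
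$$z_j-z_*\le\log(w_j/w_*)+3a .$$
By the uniform law of large numbers on the simplex, $w_*\to1$ in probability. By the same law, together with concavity and symmetry in $\mu$,
$$\frac1d\sum_{j=1}^d\log w_j\le\mathbb E\log(\chi_n^2/n)+o_P(1)\le-\frac1n+o_P(1).$$
Hence $z_0-z_*\ge d\,\big(1/(12n^2)-o_P(1)\big)$, which proves the claim. ∎

## V. Examples and Applications

### A. Group symmetry

Let $\mathcal K$ be a compact group of orthogonal matrices. The unit determinant matrices in $\mathcal P(p)$ commuting with $\mathcal K$ form a structure, provided there is more than one. Its space $\mathfrak p$ is the traceless symmetric commutant.

Suppose the $j$-th irreducible representation in $\mathbb R^p$ has dimension $p_j$, multiplicity $m_j$, and commutant of real dimension $\delta_j\in\{1,2,4\}$. Its block contributes $m_j+\delta_jm_j(m_j-1)/2$ parameters. By invariance, $\mathbf\Omega+\mathbf I/p$ is scalar on this block. Taking traces gives
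$$\kappa=\max_j\frac{2+\delta_j(m_j-1)}{2p_j}-\frac1p .$$
For the four families of [1] we obtain the following values.

| Structure | $d$ | $\kappa+1/p$ |
|---|---|---|
| Circulant | $\lfloor p/2\rfloor$ | $1$ |
| Persymmetric | $\lfloor(p+1)^2/4\rfloor-1$ | $(\lceil p/2\rceil+1)/2$ |
| Proper complex, $p=2q$ | $q^2-1$ | $q/2$ |
| Proper quaternion, $p=4q$ | $2q^2-q-1$ | $(2q-1)/4$ |

In the circulant case, a number of samples independent of $p$ gives the rate $p/n$. Efficiency holds as soon as $n\to\infty$, even if $n\ll\log p$.

### B. Kronecker products

Let $\mathcal M_1$ and $\mathcal M_2$ be structures in dimensions $p_1$ and $p_2$. Their Kronecker product is a structure with orthonormal basis $\mathbf E_a\otimes\mathbf I/\sqrt{p_2}$ and $\mathbf I\otimes\mathbf E_b'/\sqrt{p_1}$. Hence
$$d=d_1+d_2,\qquad\kappa=\frac{\kappa_1}{p_2}+\frac{\kappa_2}{p_1}.$$

For any number of unconstrained factors, $\kappa=d/p$. The estimator is then efficient whenever the number $np$ of observed scalars is much larger than the number $d$ of parameters. For a $q\times q\times q$ array, one sample suffices as $q\to\infty$.

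Symmetries can also be imposed on the factors. With a circulant temporal factor of size $p_1$ and an unconstrained spatial factor of size $p_2$, we have $\kappa\le1/p_2+p_2/p_1$. One sample then gives efficiency whenever $1\ll p_2\ll p_1$.

## VI. Minimization Algorithm

Theorem 1 holds for all $\mathbf Q$ simultaneously. Any algorithm that brings $L$ within $O(d)$ of its minimum therefore attains the optimal rate. This applies to the reweighting schemes of [1] and [6].

The theorem also bounds the running time of gradient descent, which is available for every structure. In any coordinates with $\mathbf I\in\mathcal M$, the iteration is
$$\mathbf Q_{k+1}=\mathbf Q_k^{1/2}\exp\Big(\frac1n\sum_i\Pi(\mathbf v_i\mathbf v_i^T)\Big)\mathbf Q_k^{1/2},\qquad\mathbf v_i=\frac{\mathbf Q_k^{-1/2}\mathbf x_i}{|\mathbf Q_k^{-1/2}\mathbf x_i|}.$$

**Proposition 3.** *On the event of Theorem 1, for every starting point $\mathbf Q_1\in\mathcal M$, we have $\mathcal D(\mathbf Q_k,\mathbf Q_0)\le Cd_\delta/n$ whenever $k\ge Cp\,\big(F(\mathbf Q_1)/n+\log2n\big)$.*

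*Proof.* By (6), the Hessian of $L$ is at most $np/2$. The iteration is a gradient step with step size $2/(np)$, so it decreases $F$ by at least $|\nabla L|^2/(np)$.

By (2), $\|\mathbf Z\|_F\le h+\sqrt{2h}$. As long as $F=F(\mathbf Q_k)\ge d_\delta$, Theorem 1 and the triangle inequality therefore give
$$\mathrm{dist}(\mathbf Q_k,\widehat{\mathbf Q})\le C\big(F/n+\sqrt{F/n}\big).$$
By $g$-convexity, $F\le|\nabla L|\,\mathrm{dist}(\mathbf Q_k,\widehat{\mathbf Q})$. Each step thus decreases $F$ by at least $c\min(n,F)/p$. After the stated number of steps $F\le d_\delta$, and Theorem 1 applies. ∎
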